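# The cost of sampling a probability distribution from its Laplace transform

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how many values of a Laplace transform are needed to draw one observation from the distribution it defines. The values are exact and may be taken at adaptively chosen complex points. The cost is their expected number in the worst case over a class. For all distributions on $[0,1]^d$, with $d$ fixed, Wasserstein error $\varepsilon$ costs of order $\varepsilon^{-d}$ values, up to a factor $\log^2(1/\varepsilon)$, and this many suffice to invert the transform. For a large enough ball of $\beta$-Hölder densities supported in the cube, total variation error $\varepsilon$ costs $\varepsilon^{1-d/\beta}$, up to the same factor, if $\beta<d$. If $\beta>d$, exact sampling has bounded cost. For distributions on $\{0,\dots,q-1\}^d$, $q\ge3$, that are bounded by a large constant multiple of the uniform one, the cost is exponential in $d$ and we find the exact base. It is also exponential for strongly log-concave densities when the error is a small multiple of $(d\log d)^{-1/2}$. Finally, unless NP = RP, no polynomial time algorithm samples distributions on $\{0,1,2\}^d$, to any fixed total variation error below one, from an explicit formula for the transform.

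**Keywords** Random variate generation · Laplace transform · Query complexity · Curse of dimensionality

## 1 Introduction

Many models in applied probability deliver the distribution $G$ of a random vector $T$ only through its Laplace transform
$$F(x)=\int e^{-x\cdot t}\,\mathrm dG(t).$$
Joint queue lengths are one example. Another is the multivariate gamma family, with $F(x)=\det(I+\Sigma\operatorname{diag}x)^{-\alpha}$. To simulate such a model we must turn knowledge of $F$ into a draw from $G$.

Walker (2017) treats this problem on $(0,\infty)$. He regards $F$ as a survival function, samples from its density $p=-F'$, and feeds the samples to a recursion whose iterates are all distribution functions. A draw is then taken from the last iterate. So the whole of $G$ is estimated before one observation is produced.

It is natural to hope that this can be avoided. When a density can be evaluated, rejection and Markov chain methods often sample from it while learning almost nothing about it, and this is why Monte Carlo works in high dimension. The aim of this paper is to find out whether a transform can be used in the same way. We show that in general it cannot.

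1. For arbitrary distributions on $[0,1]^d$, with $d$ fixed, one draw of Wasserstein accuracy $\varepsilon$ needs as many values of $F$ as a full inversion, up to a factor $\log^2(1/\varepsilon)$. For large Hölder balls of densities with $\beta<d$, the classical series method is optimal up to the same factor (Theorem 1).
2. On $\{0,1\}^d$, $O(d^2)$ values suffice. With three or more values per coordinate the cost is exponential. We find the exact base for distributions bounded by a large multiple of the uniform one (Theorem 2).
3. There is a class of strongly log-concave densities that can be sampled exactly from $6/5$ values of the density on average. In high dimension it needs $(5/4)^d$ values of the transform to reach total variation error $c(d\log d)^{-1/2}$ (Theorem 3).
4. Sampling on $\{0,1,2\}^d$ is NP-hard, under randomized reductions, even when a formula for $F$ is supplied. So is the multivariate form of the first step of Walker's method, that of sampling from $p$ (Theorem 4).

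Section 2 reviews earlier work and Sect. 3 sets out the model and the idea. Section 4 gives the algorithms and some illustrations. Section 5 contains the theorems and the proofs of the lower bounds.

## 2 Current sampling methods

General purpose generators rely on inversion. Devroye (1981) uses rejection, with the density obtained from the characteristic function. Devroye (1986a) computes the density only as accurately as each acceptance decision requires. This is an instance of the series method (Devroye 1986b, Chap. IV), which we use for one of our upper bounds. Ridout (2009) solves $G(t)=u$ with a numerical inverse of the kind surveyed by Abate and Whitt (2006).

In several dimensions, Choudhury et al. (1994) nest one dimensional formulas, at a cost exponential in $d$. Mikkelsen and Kastoryano (2026) reduce this cost by using tensor-train structure. We know of no earlier lower bound on the number of transform values needed for sampling. The bounds of Chewi et al. (2023), for example, concern evaluations of the log-density and its gradient.

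Binary vectors can be sampled efficiently from their generating function; see Zhang et al. (2021) and Anari et al. (2023). For larger alphabets, Agarwal and Bläser (2024) and Broadrick et al. (2024) show that computing probabilities from a circuit for the generating function is #P-hard. This does not settle sampling: a product of non-negative linear forms has a permanent among its coefficients, and yet is trivial to sample. Gaussian boson sampling (Hamilton et al. 2017) has an explicit generating function, but its hardness in total variation rests on special conjectures. Kurkin et al. (2026) prove that it is NP-hard to build a sampler matching a given list of low order moments. In that problem the full transform is not available.

We borrow several tools. Lemma 1 is a lattice version of the averaging argument for shift invariant spaces of Borwein and Erdélyi (2006); see also Erdélyi et al. (2020). Lemma 2 combines a standard fact about adaptive Gaussian information (Traub et al. 1988) with the analysis of the Gaussian mechanism in differential privacy (Dwork and Roth 2014). Bounding the number of evaluations of a polynomial by a matrix rank is familiar in algebraic complexity (see Pratt 2019), and Theorem 3 uses a related device. The recovery of a hidden parity in Theorem 4 is as in Simon (1997).

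## 3 New approach to the cost of sampling

From now on all distributions have entire transforms. A *sampler* has a random seed. It chooses $x_1\in\mathbb C^d$ and is told $F(x_1)$ exactly, then chooses $x_2$, and so on. After a random number $N$ of evaluations it stops and returns $Y\in\mathbb R^d$. Each decision is a Borel function of the seed and the earlier answers, defined for all possible answers. All other computation is free. Values of the characteristic function are included, since $x$ may be imaginary.

For a class $\mathcal G$ of distributions, put
$$\mathcal N_{\rm TV}(\mathcal G,\varepsilon)=\inf\ \sup_{G\in\mathcal G}\mathrm E_GN.$$
The infimum is over samplers with $\sup_A|\mathrm P_G(Y\in A)-G(A)|\le\varepsilon$ for every $G\in\mathcal G$. Define $\mathcal N_{\rm W}$ in the same way, using the Wasserstein distance of order one.

We consider four classes.

- $\mathcal A_d$ consists of all distributions on $[0,1]^d$.
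- $\mathcal H_{d,\beta,L}$, for $\beta>0$, consists of the densities on $\mathbb R^d$ that vanish outside $[0,1]^d$ and have Hölder norm at most $L$. That is, the derivatives of order at most $k=\lceil\beta\rceil-1$ are bounded by $L$, and those of order $k$ are $(\beta-k)$-Hölder with constant $L$.
- $\mathcal P_{d,q,K}$ consists of the distributions on $B=\{0,\dots,q-1\}^d$ that give no point more than $Kq^{-d}$.
- $\mathcal L_d$ consists of the smooth densities $g$ on $\mathbb R^d$ for which $g/\varphi_d$ and all eigenvalues of $-\nabla^2\log g$ lie in $[4/5,6/5]$ everywhere. Here $\varphi_d$ is the standard normal density.

For $u\in B$ write
$$w(u)=\prod_{i}\omega(u_i),\qquad \omega(j)=1+\min\{j,q-1-j\},\qquad \gamma_q=\Big(\prod_{j=0}^{q-1}\omega(j)\Big)^{1/q}.$$

We need two facts about $w(u)$ when $u$ is uniform on $B$. First, for fixed $q$, Chebyshev's inequality gives
$$\mathrm P\big(|\log w(u)-d\log\gamma_q|>d^{2/3}\big)=O(d^{-1/3}).\tag{1}$$
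Second, the numbers $\omega(j)$ are $\lceil k/2\rceil$, $k=1,\dots,q$, in some order, so $\gamma_q\ge(q!)^{1/q}/2\ge q/(2e)$. Markov's inequality for the non-negative variable $\log(q^d/w(u))$, together with $(2e)^2<30$, gives
$$\mathrm P\big(w(u)\ge(q/30)^d\big)\ge1/2.\tag{2}$$

The idea behind the lower bounds is as follows. Every value of $F$ is a linear measurement of $G$. If arbitrary linear measurements were allowed, bisection would produce a draw from about $d\log_2q$ of them. But the span of $n$ exponentials is invariant under translation, and we show that such a space cannot concentrate at $u$ unless $n$ is comparable to $w(u)$. We place most of the mass on a random set and add a little Gaussian noise to every probability. The noise makes the distant digits of exact answers useless. Whether $u$ carries mass then has little effect on the chance that the sampler returns $u$.

## 4 Illustrations

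### 4.1 The algorithms

The three algorithms below evaluate $F$ only on $[0,\infty)^d$. In the first two, $C$ denotes constants depending at most on $d,\beta,L$. We use the classical approximation properties of the Jackson and de la Vallée Poussin kernels (DeVore and Lorentz 1993), one coordinate at a time.

For $T\in[0,1]^d$, let $\Theta_i=\pm\arccos(e^{-T_i}/2)$, with independent random signs. Now $\cos k\Theta_i$ is a polynomial of degree $k$ in $e^{-T_i}$. Hence the values
$$F(j),\qquad j\in\{0,\dots,m\}^d,\tag{3}$$
determine all Fourier coefficients of the law of $\Theta$ that have order at most $m$ in each coordinate.

**Algorithm A**, for $\mathcal A_d$. Let $\eta_1,\dots,\eta_d$ be independent of each other and of $\Theta$, with the Jackson density of degree at most $m$, so that $\mathrm E|\eta_i|\le C/m$.

- Compute from (3) the density of $\Theta+\eta$ modulo $2\pi$, which is a trigonometric polynomial.
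- Draw $s$ from this density.
- Return $Y_i=\chi(s_i)$, where $\chi(s)=-\log\min\{1,\max\{e^{-1},2\cos s\}\}$.

The function $\chi$ is periodic and Lipschitz, and $\chi(\Theta_i)=T_i$. So the Wasserstein error is at most $C/m$, and
$$\mathcal N_{\rm W}(\mathcal A_d,\varepsilon)\le C\varepsilon^{-d},\qquad 0<\varepsilon<1.\tag{4}$$
The law of $Y$ is known once (3) is known. Thus the algorithm is a full inversion, and it always returns a probability distribution.

**Algorithm B**, for $\mathcal H_{d,\beta,L}$. The map $t\mapsto\arccos(e^{-t}/2)$ is a smooth diffeomorphism near $[0,1]$, so $\Theta$ has a periodic density with $\beta$-Hölder norm at most $C$. Take its de la Vallée Poussin mean of degree at most $m=2^j$ and change variables back. This gives a function $g_j$, computed from $(2^j+1)^d$ values of $F$, with $|g_j-g|\le e_j=C2^{-j\beta}$ on the cube. Fix $J\le\infty$ with $e_J\le1/2$.

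- Draw $(t,v)$ uniformly from $[0,1]^d\times[0,L]$.
- Compute $g_0(t),g_1(t),\dots$, stopping when $|v-g_j(t)|>e_j$ or $j=J$.
- If $v<g_j(t)$ return $t$. Otherwise start again.

The decision differs from the ideal rule $v<g(t)$ only if $v$ lies between $g(t)$ and $g_J(t)$. So the total variation error is at most $e_J$, and the mean number of trials is at most $2L$. A trial reaches level $j\ge1$ only if $|v-g(t)|\le2e_{j-1}$. By Wald's identity,
$$\mathrm EN\le C\sum_{j=0}^{J}2^{j(d-\beta)}.\tag{5}$$
For $J=\infty$ the sampler is exact.

**Algorithm C**, for distributions on $B$. Let $P(z)=\mathrm E\prod_iz_i^{T_i}$. For $z\in(0,\infty)^d$ the polynomial $s\mapsto P(sz)$ has degree at most $(q-1)d$. By interpolation at small $s>0$, one value of $P$ costs $(q-1)d+1$ values of $F$.

For a polynomial $f$ of one variable and of degree below $q$, the divided difference at $h,2h,\dots,(j+1)h$ tends to the coefficient of $z^j$ as $h\downarrow0$. Applying this to $f$ or to $z^{q-1}f(1/z)$, we obtain that coefficient from $\omega(j)$ values. Now take tensor products and set the unused variables to one. This gives
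$$\pi(u_1,\dots,u_k)=\mathrm P(T_1=u_1,\dots,T_k=u_k)$$
from $\prod_{i\le k}\omega(u_i)$ values of $P$, with an error $\zeta$ that can be made arbitrarily small, uniformly in $G$. For $k=1,\dots,d$:

- Approximate $\pi(Y_1,\dots,Y_{k-1},j)$ for $j=0,\dots,q-1$.
- Draw $Y_k$ with probabilities proportional to the positive parts of these numbers, or uniformly if they all vanish.

At a prefix of probability $\pi$, the conditional law is wrong by at most $q\zeta/\pi$ in total variation. The total error is therefore at most $dq^d\zeta$. Step $k$ uses $\sum_j\omega(j)\prod_{i<k}\omega(Y_i)$ values of $P$. So for $q=2$ the cost is $2d(d+1)$, for any $\varepsilon>0$ and every distribution on $B$.

For $q\ge3$, stop with an arbitrary output as soon as $\prod_{i<k}\omega(Y_i)$ exceeds $\gamma_q^d\exp(d^{2/3})$. On $\mathcal P_{d,q,K}$ this adds $O(Kd^{-1/3})+dq^d\zeta$ to the error, by (1). Hence, for fixed $q$, $K$ and $\varepsilon>0$,
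$$\mathcal N_{\rm TV}(\mathcal P_{d,q,K},\varepsilon)\le\gamma_q^{\,d+o(d)}.\tag{6}$$

### 4.2 Illustrations

*Example 1* Take densities with a Lipschitz gradient, so that $\beta=2$, and let $L$ be large. For $d=1$, Algorithm B is exact and has bounded mean cost. For $d=3$ it costs $O(\varepsilon^{-1/2})$, whereas tabulating $g_J$ takes of order $\varepsilon^{-3/2}$ values. Theorem 1 shows that the exponent $1/2$ cannot be lowered. In particular, no exact sampler for this class has bounded mean cost when $d=3$.

*Example 2* We have $\gamma_2=1$, $\gamma_3=2^{1/3}$, $\gamma_4=2^{1/2}$ and $\gamma_5=12^{1/5}$. An extreme value of a coordinate can be isolated by a strong exponential tilt. A middle value needs a difference of evaluations, and the lengths of these differences multiply across coordinates. A typical point of $\{0,1,2\}^d$ has about $d/3$ middle values, which explains $\gamma_3$. Theorem 2 shows that no sampler avoids this cost.

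*Example 3* For a non-zero $\xi\in\{0,1\}^d$, the polynomial
$$\prod_i\Big(\frac{1+z_i}2\Big)^2+\prod_i\Big(\frac{1+(-1)^{\xi_i}z_i}2\Big)^2$$
generates independent binomial$(2,\frac12)$ variables conditioned on $\xi\cdot T$ being even. A little more than $d$ draws reveal $\xi$, by linear algebra modulo two. In Theorem 4 we write down a short formula for a distribution very close to one of this type, without knowing $\xi$.

## 5 Lower bounds

We first prove four lemmas. Throughout, $M=q^d$.

**Lemma 1** *Let $V$ be the real span of the real and imaginary parts of $n$ functions $u\mapsto e^{-x_j\cdot u}$ on $\mathbb Z^d$, where $x_j\in\mathbb C^d$. For all $\psi\in V$ and $u\in B$,*
$$\psi(u)^2\le\frac{2n}{w(u)}\sum_{v\in B}\psi(v)^2.$$

*Proof* Let $W=\prod_i\{0,\dots,\omega(u_i)-1\}$, so that $|W|=w(u)$. The orthogonal projection of $\mathbb R^W$ onto the restriction of $V$ has trace at most $2n$. So one of its diagonal entries, say the one at $v_0$, is at most $2n/w(u)$. By the Cauchy–Schwarz inequality, every $\psi'\in V$ satisfies
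$$\psi'(v_0)^2\le\frac{2n}{w(u)}\sum_{v\in W}\psi'(v)^2.$$
Since $V$ is translation invariant, we may take $\psi'=\psi(\cdot+u-v_0)$. Finally $W+u-v_0\subset B$, by the definition of $\omega$. □

Next consider a randomized procedure that makes $k$ exact measurements $a_j\cdot\theta$ of a real vector $\theta$. Each $a_j$ depends on the seed and the earlier answers. Call the seed and the answers the *record*. Let $\Pi$ be the orthogonal projection onto the span of $a_1,\dots,a_k$. Let $Z$ be a standard normal vector independent of the seed, and let $\delta_u$ be a coordinate vector.

**Lemma 2**

(i) *If $\theta=Z$, then $\Pi Z$ is determined by the record and $\mathrm E|\Pi Z|^2\le k$. Given the record, $Z$ has the law $\mathrm N(\Pi Z,I-\Pi)$.*

(ii) *Fix $\mu$ and $\sigma>0$. Let $\mathrm P_0$ and $\mathrm P_1$ be the laws of the record for $\theta=\mu+\sigma Z$ and $\theta=\mu+\delta_u+\sigma Z$. Suppose that $|\Pi\delta_u|^2\le s\sigma^2$ always holds, where $0<s\le1$. Then for every event $E$,*
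$$\mathrm P_1(E)\le e\,\mathrm P_0(E)+e^{-1/(8s)}.$$

*Proof* Let $b_1,\dots,b_k$ be the normalized Gram–Schmidt vectors, with $b_j=0$ if $a_j$ lies in the span of its predecessors. Suppose the conditional law in (i) is correct after $j-1$ steps. Given the record so far, $b_j$ is fixed and the next answer is equivalent to $b_j\cdot Z$. This variable is $\mathrm N(0,|b_j|^2)$, and it is independent of the component of $Z$ orthogonal to $b_1,\dots,b_j$. So (i) follows by induction, with $\Pi Z=\sum_j(b_j\cdot Z)b_j$.

For (ii), put $y_j=b_j\cdot(\theta-\mu)/\sigma$ and $c_j=b_j\cdot\delta_u/\sigma$. Under both laws the record is the same function of the seed and the $y_j$. Given the past, $y_j$ is normal with variance $|b_j|^2$. Its mean is $0$ under $\mathrm P_0$ and $c_j$ under $\mathrm P_1$. Hence, under $\mathrm P_1$,
$$\log\frac{\mathrm{dP}_1}{\mathrm{dP}_0}=X+\frac v2,\qquad X=\sum_jc_j\,(b_j\cdot Z),\qquad v=\sum_jc_j^2\le s.$$
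For each $\lambda$ we have $\mathrm E\exp(\lambda X-\lambda^2v/2)=1$. Taking $\lambda=1/(2s)$ gives $\mathrm P_1(X>1/2)\le e^{-1/(8s)}$. Outside this event the likelihood ratio is at most $e$. □

For $\theta\in\mathbb R^B$ write $\Lambda_\theta(x)=\sum_{u\in B}\theta_ue^{-x\cdot u}$. Given $0<\rho\le1/20$, call $(S,\theta)$ *admissible* if
$$S\subset B,\qquad|S|\ge\rho M/4,\qquad0\le\theta_u-\mathbf 1_S(u)\le2\rho^2\quad\text{for all }u\in B.$$

**Lemma 3** *There is $M_0(\rho)\ge1/\rho$ with the following property. Suppose that $M\ge M_0(\rho)$ and that $w(u)\ge w_*$ for at least half the points of $B$. Put*
$$n=\Big\lfloor\frac{\rho^4w_*}{288\log^2M}\Big\rfloor.\tag{7}$$
*Then there is a distribution on admissible pairs under which every randomized adaptive procedure that evaluates $\Lambda_\theta$ at most $n$ times, and returns $U\in B\cup\{*\}$, satisfies*
$$\mathrm P(U\in S)\le3\rho\,\mathrm P(U\in B\setminus S)+1/M.$$

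*Proof* Let $S$ contain each point of $I=\{u:w(u)\ge w_*\}$ independently with probability $\rho$. Take $Z$ independent of $S$ and put
$$\theta_u=\mathbf 1_S(u)+\rho^2+\sigma Z_u,\qquad\sigma=\rho^2/\sqrt{6\log M}.$$
By the normal tail bound and Chernoff's bound, the pair is inadmissible with probability at most $2M^{-2}+e^{-\rho M/16}$. This is at most $3M^{-2}$ for large $M$.

The procedure makes $2n$ real measurements of $\theta$, if we pad with zero measurements when it stops early. For $u\in I$, Lemma 1 gives
$$\frac{|\Pi\delta_u|^2}{\sigma^2}\le\frac{2n}{\sigma^2w_*}\le\frac1{24\log M}.$$
Condition on $S\setminus\{u\}$, apply Lemma 2(ii) to the event $\{U=u\}$, and average. The result is
$$\mathrm P(U=u,\,u\in S)\le\frac{e\rho}{1-\rho}\,\mathrm P(U=u,\,u\notin S)+M^{-3}.$$
Summing over $u\in I$ gives $\mathrm P(U\in S)\le3\rho\,\mathrm P(U\in B\setminus S)+M^{-2}$. Now condition on admissibility. This changes each probability by at most $3M^{-2}$, and $7M^{-2}\le1/M$. □

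**Lemma 4** *Let $0<\varepsilon<1$, $\rho=(1-\varepsilon)/20$ and $K\ge8/\rho$. Under the conditions of Lemma 3, $\mathcal N_{\rm TV}(\mathcal P_{d,q,K},\varepsilon)\ge\rho n$.*

*Proof* We may assume $n\ge1$. For an admissible pair let $G=\theta/\Lambda_\theta(0)$. Since $\Lambda_\theta(0)\ge\rho M/4$ and $\theta_u\le2$, we have $G\in\mathcal P_{d,q,K}$ and $G(S)\ge1-8\rho$.

Take a sampler with error at most $\varepsilon$. Evaluate $\Lambda_\theta(0)$ and then run the sampler, answering with $\Lambda_\theta(x)/\Lambda_\theta(0)$. Return $U=Y$ if it stops with $N<n$ and $Y\in B$, and return $*$ otherwise. This takes at most $n$ evaluations. By Lemma 3,
$$1-8\rho-\varepsilon\le\mathrm P(Y\in S)\le\mathrm P(N\ge n)+3\rho+1/M.$$
So $\mathrm P(N\ge n)\ge\rho$. The average of $\mathrm E_GN$ over the random $G$ is therefore at least $\rho n$. □

**Theorem 1** *Fix $d\ge1$ and $\beta>0$, and let $L\ge L_0(d,\beta)$ be fixed. There are $c,C>0$ such that the following hold for all small $\varepsilon>0$.*

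(a) *For arbitrary distributions on the cube,*
$$\frac{c\,\varepsilon^{-d}}{\log^2(1/\varepsilon)}\le\mathcal N_{\rm W}(\mathcal A_d,\varepsilon)\le C\varepsilon^{-d}.$$

(b) *If $\beta<d$, then*
$$\frac{c\,\varepsilon^{1-d/\beta}}{\log^2(1/\varepsilon)}\le\mathcal N_{\rm TV}(\mathcal H_{d,\beta,L},\varepsilon)\le C\varepsilon^{1-d/\beta}.$$

(c) *The cost $\mathcal N_{\rm TV}(\mathcal H_{d,\beta,L},0)$ of exact sampling is finite if $\beta>d$ and infinite if $\beta<d$.*

*Proof* The upper bounds follow from (4) and (5). In the lower bounds we take $w_*=(q/30)^d$, as (2) allows.

For (a), let $q=\lfloor1/(4\varepsilon)\rfloor$. If $T$ takes values in $B$, then $T/q$ has its law in $\mathcal A_d$ and has transform $F(x/q)$. Apply a sampler with Wasserstein error $\varepsilon$, multiply its output by $q$, and round to the nearest lattice point. By Markov's inequality under an optimal coupling, this samples $T$ with total variation error at most $2q\varepsilon\le1/2$. Lemma 4 gives the bound.

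For (b), let $b$ be an infinitely differentiable density with compact support in $(0,1)^d$. Let $g_*$ be one with compact support in $(1/2,1)^d$. Take $\rho=1/20$, and let $q$ be the largest integer with $\alpha:=2^{-d}q^{-\beta}\ge400\varepsilon$. For an admissible pair define the density
$$g_\theta(t)=q^{-\beta}\sum_{u\in B}\theta_u\,b(2qt-u)+\Big(1-\frac{\alpha\Lambda_\theta(0)}M\Big)g_*(t).$$
The bumps have disjoint supports and $0\le\theta_u\le2$. So the derivatives of order $j$ of the first term are $O(q^{j-\beta})$. Those of order $k=\lceil\beta\rceil-1$ have increments
$$O\big(q^{k-\beta}\min\{1,q|t-t'|\}\big)=O\big(|t-t'|^{\beta-k}\big).$$
Hence $g_\theta\in\mathcal H_{d,\beta,L_0}$ for some $L_0(d,\beta)$. The transform of $g_\theta$ at $x$ is a known affine function of $\Lambda_\theta(x/(2q))$ and $\Lambda_\theta(0)$.

The cell $(u+[0,1)^d)/(2q)$ has mass $\alpha\theta_u/M$. The cells indexed by $S$ therefore have total mass at least $\alpha\rho/4$, and those indexed by $B\setminus S$ have at most $2\alpha\rho^2$. Let $U$ be the index of the cell containing $Y$, and let $U=*$ if there is no such cell or if $N\ge n$. Lemma 3 gives
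$$\frac{\alpha\rho}4-\varepsilon\le\mathrm P(N\ge n)+3\rho(2\alpha\rho^2+\varepsilon)+\frac1M.$$
So $\mathrm P(N\ge n)\ge\alpha/100-2\varepsilon-1/M$. Since $\beta<d$ we have $1/M=o(\alpha)$, and this probability is at least $\alpha/400$ for small $\varepsilon$. The cost is thus at least $\alpha n/400$. By (7) this is of order $q^{d-\beta}/\log^2q$, and $q$ is of order $\varepsilon^{-1/\beta}$.

Part (c) follows from (5) with $J=\infty$, and from (b) on letting $\varepsilon\to0$. □

**Theorem 2** *Fix $q\ge3$, $0<\varepsilon<1$ and $K\ge160/(1-\varepsilon)$. Then*
$$\lim_{d\to\infty}\mathcal N_{\rm TV}(\mathcal P_{d,q,K},\varepsilon)^{1/d}=\gamma_q>1.$$

*Proof* The upper bound is (6). By (1), Lemma 4 applies for large $d$ with $w_*=\gamma_q^d\exp(-d^{2/3})$. Since $\log M=d\log q$, this gives the lower bound. □

The next result shows that the difficulty is not caused by roughness, by regions of low density, or by multiple modes. Every $g\in\mathcal L_d$ can be sampled exactly by rejection from $\varphi_d$, with $6/5$ evaluations of $g$ on average.

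**Theorem 3** *There are absolute constants $c>0$ and $d_0$ such that, for $d\ge d_0$ and $\varepsilon\le c/\sqrt{d\log d}$,*
$$\mathcal N_{\rm TV}(\mathcal L_d,\varepsilon)\ge(5/4)^d.$$

*Proof* We construct a random density, show that it usually lies in $\mathcal L_d$, and compare the sampler with it on one test function.

*The density.* Let $\kappa=(2+2e^4)^{1/2}$ and
$$R(s)=\begin{pmatrix}\cos s&\sin s\\ \sin s&-\cos s\end{pmatrix},\qquad\Psi(t)=\frac{I+e^2R(2t)}\kappa,\qquad\Phi(x)=\frac{I+R(-2x)}\kappa.$$
For real $t$ the symmetric matrix $\Psi(t)$ has eigenvalues $(1\pm e^2)/\kappa$. So its Frobenius norm is $1$ and its operator norm is below $0.796$. For every complex $x$,
$$\int e^{-xt}\Psi(t)\varphi_1(t)\,\mathrm dt=e^{x^2/2}\Phi(x),\qquad\det\Phi(x)=0.$$
Put $A(t)=\bigotimes_i\Psi(t_i)$ and $Q(x)=\bigotimes_i\Phi(x_i)$. Then
$$\|A(t)\|_F=1,\qquad\|A(t)\|_{\rm op}\le0.796^d,\qquad\operatorname{rank}Q(x)=1,\qquad\|Q(0)\|_F\le5^{-d}.$$

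Let $Z$ be a $2^d\times2^d$ matrix of independent standard normal variables, and write $\langle Z,A\rangle=\sum_{j,k}Z_{jk}A_{jk}$. For $0<a<1$ define
$$f(t)=\langle Z,A(t)\rangle,\qquad\bar f=\int f\varphi_d=\langle Z,Q(0)\rangle,\qquad g=\{1+a(f-\bar f)\}\varphi_d.$$
Then $\int g=1$, and the transform of $g$ is
$$F(x)=e^{x\cdot x/2}\{1+a\langle Z,Q(x)-Q(0)\rangle\}.\tag{8}$$

*Log-concavity.* The covariance of $f$ is
$$\mathrm Ef(t)f(t')=\prod_i\frac{1+e^4\cos2(t_i-t_i')}{1+e^4}.$$
This is the characteristic function of a vector $\xi$ with independent symmetric coordinates in $\{0,\pm2\}$. So for a unit vector $v$ and $0\le j\le2$, the directional derivative $\partial_v^jf(t)$ is centred normal with variance $\mathrm E(v\cdot\xi)^{2j}\le48$.

Let $H$ be the supremum of $|\partial_v^jf(t)|$ over all such $t,v,j$. In each coordinate $f$ has period $\pi$ and frequencies at most $2$, so Bernstein's inequality gives $|\partial_i\partial_v^jf|\le2H$. Moving $t$ to a grid of spacing at most $1/(4d)$ changes $\partial_v^jf(t)$ by at most $H/4$. So does moving $v$ to a $1/8$-net of the sphere. The grid, taken modulo $\pi$, needs at most $(13d)^d$ points and the net at most $17^d$.

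Thus $H$ is at most twice the largest modulus of $3(221d)^d$ centred normal variables of variance at most $48$. By a union bound there is an absolute $C_0\ge1$ such that, for $d\ge2$, the event $\mathcal E=\{H\le C_0\sqrt{d\log d}\}$ has probability at least $1-e^{-2d}$.

Take $a=(10C_0\sqrt{d\log d})^{-1}$. On $\mathcal E$ the ratio $r=g/\varphi_d$ lies in $[4/5,6/5]$, and $|\partial_v^2\log r|\le1/8+1/64<1/5$. Hence $g\in\mathcal L_d$ on $\mathcal E$.

*The test function.* Each $f(t)$ is standard normal. Gaussian integration by parts gives $\mathrm E[X\sin f(t)]=e^{-1/2}\operatorname{Cov}(X,f(t))$ for every linear function $X$ of $Z$. Therefore
$$\mathrm E\int g\sin f=ae^{-1/2}\big(1-\|Q(0)\|_F^2\big)\ge a/2.\tag{9}$$

Let $n=\lfloor a\,0.796^{-d}/32\rfloor$, which is positive for large $d$. Take a sampler with error $\varepsilon\le a/8$ on $\mathcal L_d$. Measure $\langle Z,Q(0)\rangle$ and run the sampler with the answers (8). Put $Y'=Y$ if it stops with $N<n$, and otherwise stop it and put $Y'=0$.

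This makes at most $2n$ real measurements of $Z$. Their matrices lie in the complex span of at most $n$ matrices $Q(x_j)$ and their conjugates. So $\Pi Z$ has rank at most $2n$. By Lemma 2(i), given the record, $f(Y')$ is normal with mean $m=\langle\Pi Z,A(Y')\rangle$. The conditional mean of $\sin f(Y')$ is therefore at most
$$|m|\le\sqrt{2n}\,\|\Pi Z\|_F\,\|A(Y')\|_{\rm op}.$$
Since $\mathrm E\|\Pi Z\|_F^2\le2n$, we obtain
$$\mathrm E\sin f(Y')\le2n\,0.796^d\le a/16.\tag{10}$$

On $\mathcal E$ the accuracy of the sampler gives
$$\mathrm E[\sin f(Y')\mid Z]\ge\int g\sin f-2\varepsilon-2\mathrm P(N\ge n\mid Z).$$
Off $\mathcal E$ we use $|\sin f|\le1$, the bound $\mathrm E(\int|g|)^2\le1+a^2\le2$, and the Cauchy–Schwarz inequality. With (9) and (10) this yields
$$\frac a{16}\ge\frac a2-\frac a4-2\mathrm P(N\ge n,\ \mathcal E)-3e^{-d}.$$
So $\mathrm P(N\ge n,\ \mathcal E)\ge a/16$ for large $d$, and the cost is at least $an/16$. This exceeds $(5/4)^d$ for large $d$, because $1/0.796>5/4$. □

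So far the sampler has seen only values of $F$. We now give it a formula, built from variables and rational constants by addition, subtraction and multiplication. We use the theorem of Valiant and Vazirani (1986) in the following form. Suppose a randomized polynomial time algorithm finds, with probability bounded away from zero, the satisfying assignment of every 3-CNF formula that has exactly one. Then NP = RP.

**Theorem 4** *Fix $0\le\varepsilon<1$. The input is a formula for a polynomial $P$, promised to be the generating function of a distribution $G$ on $\{0,1,2\}^d$. Unless NP = RP, neither of the following can be sampled within total variation distance $\varepsilon$ in randomized time polynomial in the size of the input:*

(a) *the distribution $G$, whose transform is $P(e^{-x_1},\dots,e^{-x_d})$;*

(b) *the vector of integer parts of $X$, where a rational $\tau>0$ is also given and $X$ has as its joint survival function the Laplace transform $e^{-\tau\sum_ix_i}P(e^{-x_1},\dots,e^{-x_d})$.*

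*Proof* Take a 3-CNF formula with $k$ variables, $m$ clauses and a unique solution $\xi\in\{0,1\}^k$. We may assume that $\xi\ne0$ and that no clause repeats a variable. By uniqueness every variable occurs. Fix an integer $j$ with $2^{2-j}<1-\varepsilon$.

Let $o$ run over the at most $3m$ occurrences of variables in clauses. Write $o\sim i$ and $o\sim C$ if $o$ is an occurrence of variable $i$ in clause $C$. Give each occurrence its own indeterminates $z_{o1},\dots,z_{o\ell}$, with $\ell$ to be chosen. For $b\in\{0,1\}$ put
$$A_o^b=\prod_{l=1}^\ell\frac{1+(-1)^bz_{ol}}2,\qquad D_o=\prod_{l=1}^\ell\frac{1+z_{ol}^2}4.$$
With $J=2^k7^m$, define
$$P_0=\prod_o(A_o^0)^2,$$
$$P_1=\prod_{i=1}^k\Big(\prod_{o\sim i}A_o^0+\prod_{o\sim i}A_o^1\Big)\ \prod_C\Big(\sum_{b'\text{ satisfying }C}\ \prod_{o\sim C}A_o^{b'_o}\Big),$$
$$P_2=J\Big\{\prod_o\big((A_o^0)^2+D_o\big)-P_0\Big\}.$$
The sum in $P_1$ is over the at most seven satisfying assignments to the variables of $C$. All three formulas have size polynomial in $m$ and $\ell$, and all have degree at most two in each indeterminate.

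Expanding $P_1$ gives at most $J$ terms $\prod_oA_o^{b_o}A_o^{b'_o}$. Here $b$ comes from an assignment to the variables, and $b'$ satisfies each clause separately. Exactly one term has $b=b'$, namely the one given by $\xi$. Call it $P_\xi$.

Now $P_0$ generates independent binomial$(2,\frac12)$ variables $T_{ol}$. Put $y_i=\sum_{o\sim i}\sum_lT_{ol}$ modulo two. Under $P_0$ the vector $y$ is uniform on $\{0,1\}^k$. The coefficients of $P_\xi$ are those of $P_0$ multiplied by $(-1)^{\xi\cdot y}$. Hence $P_0+P_\xi$ generates a probability distribution under which $y$ is uniform on the hyperplane $\xi^\perp$ over the field of two elements.

The absolute values of the coefficients of $(A_o^b)^2$ are the coefficients of $(A_o^0)^2$. Those of $A_o^0A_o^1=\prod_l(1-z_{ol}^2)/4$ are the coefficients of $D_o$. So each term with $b\ne b'$ is dominated in absolute value, coefficient by coefficient, by $P_2/J$. It follows that $P_1-P_\xi+P_2$ has non-negative coefficients. Their sum is at most
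$$2P_2(1,\dots,1)\le2J\{(1+2^{-\ell})^{3m}-1\}=:\eta.$$
Thus $P_0+P_1+P_2$, divided by its value at $(1,\dots,1)$, is a generating function. It is written down without knowledge of $\xi$, and its distribution is within $\eta$ of that of $P_0+P_\xi$ in total variation.

Let $P$ be the product of $r=k+j$ copies of it in separate indeterminates. Choose $\ell=O(m+j)$ so that $r\eta\le2^{-j}$. Now $r$ independent uniform vectors fail to span $\xi^\perp$ with probability at most $2^{k-r}$. So Gaussian elimination recovers $\xi$ from one exact draw with probability at least $1-2^{1-j}$. From a draw with error $\varepsilon$ it succeeds with probability at least $1-\varepsilon-2^{1-j}>0$. This proves (a).

For (b), let $d$ be the number of indeterminates of this $P$, and replace each of them by the average of $h=2^jd$ new ones. This throws $T_i\le2$ balls independently into $h$ boxes for each $i$. The vector $T'$ of box counts lies in $\{0,1,2\}^{dh}$ and determines $T$. It is binary except with probability at most $d/h=2^{-j}$.

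Let $\delta=2^{-j}/(dh)$ and $\tau=\delta^2$. The vector in (b) has coordinates $X_i=E_i/(\tau+T_i')$, where the $E_i$ are independent standard exponential variables. If $T_i'=0$, then $X_i<1/\delta$ with probability at most $\delta$. If $T_i'=1$, then $X_i\ge1/\delta$ with probability at most $e^{-1/\delta}\le\delta$. Since $1/\delta$ is an integer, comparing the integer parts with it recovers $T'$ except with probability at most $2^{1-j}$. We therefore find $\xi$ with probability at least $1-\varepsilon-2^{2-j}>0$. □

## 6 Discussion

For general distributions on a cube of fixed dimension, estimating $G$ before sampling from it, as Walker (2017) does, need waste no more than a squared logarithm in the number of transform values. A single draw is almost as expensive as the estimate. In high dimension no general purpose sampler based on values of the transform has polynomial cost, even for nearly normal log-concave targets at inverse polynomial accuracy. An efficient method must use further structure, such as binary coordinates or a stochastic representation.

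The lower bounds are worst case statements over the stated classes. They do not rule out fast generators for particular families. The upper bounds count only transform values and assume exact arithmetic, so they make no claim about numerical stability.

Several questions remain open. We have not removed the factor $\log^2(1/\varepsilon)$ from Theorem 1. At $\beta=d$, (5) gives the cost $O(\log(1/\varepsilon))$, but we do not know whether exact sampling with bounded mean cost is possible. We also do not know the exact base in Theorem 2 when the bound $K$ is dropped, or the cost of log-concave sampling at a fixed accuracy.

## References

Abate, J., Whitt, W.: A unified framework for numerically inverting Laplace transforms. INFORMS J. Comput. **18**, 408–421 (2006)

Agarwal, S., Bläser, M.: Probabilistic generating circuits – demystified. In: International Conference on Machine Learning (2024)

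Anari, N., Huang, Y., Liu, T., Vuong, T.-D., Xu, B., Yu, K.: Parallel discrete sampling via continuous walks. In: ACM Symposium on Theory of Computing (2023)

Borwein, P., Erdélyi, T.: Nikolskii-type inequalities for shift invariant function spaces. Proc. Am. Math. Soc. **134**, 3243–3246 (2006)

Broadrick, O., Zhang, H., Van den Broeck, G.: Polynomial semantics of tractable probabilistic circuits. In: Conference on Uncertainty in Artificial Intelligence (2024)

Chewi, S., de Dios Pont, J., Li, J., Lu, C., Narayanan, S.: Query lower bounds for log-concave sampling. In: IEEE Symposium on Foundations of Computer Science (2023)

Choudhury, G.L., Lucantoni, D.M., Whitt, W.: Multidimensional transform inversion with applications to the transient M/G/1 queue. Ann. Appl. Probab. **4**, 719–740 (1994)

DeVore, R.A., Lorentz, G.G.: Constructive Approximation. Springer, Berlin (1993)

Devroye, L.: On the computer generation of random variables with a given characteristic function. Comput. Math. Appl. **7**, 547–552 (1981)

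Devroye, L.: An automatic method for generating random variates with a given characteristic function. SIAM J. Appl. Math. **46**, 698–719 (1986a)

Devroye, L.: Non-uniform Random Variate Generation. Springer, New York (1986b)

Dwork, C., Roth, A.: The algorithmic foundations of differential privacy. Found. Trends Theor. Comput. Sci. **9**, 211–407 (2014)

Erdélyi, T., Musco, C., Musco, C.: Fourier sparse leverage scores and approximate kernel learning. In: Advances in Neural Information Processing Systems (2020)

Hamilton, C.S., Kruse, R., Sansoni, L., Barkhofen, S., Silberhorn, C., Jex, I.: Gaussian boson sampling. Phys. Rev. Lett. **119**, 170501 (2017)

Kurkin, A., Molteni, R., Dunjko, V.: Towards understanding quantum advantage in generative modeling. arXiv:2612.02404 (2026)

Mikkelsen, M., Kastoryano, M.: A tensor-train multidimensional inverse Laplace transform. arXiv:2606.06093 (2026)

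Pratt, K.: Waring rank, parameterized and exact algorithms. In: IEEE Symposium on Foundations of Computer Science (2019)

Ridout, M.S.: Generating random numbers from a distribution specified by its Laplace transform. Stat. Comput. **19**, 439–450 (2009)

Simon, D.R.: On the power of quantum computation. SIAM J. Comput. **26**, 1474–1483 (1997)

Traub, J.F., Wasilkowski, G.W., Woźniakowski, H.: Information-Based Complexity. Academic Press, New York (1988)

Valiant, L.G., Vazirani, V.V.: NP is as easy as detecting unique solutions. Theor. Comput. Sci. **47**, 85–93 (1986)

Walker, S.G.: A Laplace transform inversion method for probability distribution functions. Stat. Comput. **27**, 439–448 (2017)

Zhang, H., Juba, B., Van den Broeck, G.: Probabilistic generating circuits. In: International Conference on Machine Learning (2021)
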